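# Level Set Estimation with Bracket Warping: Square-Root Regret for Analytic Kernels When the Level Is Crossed

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the cumulative regret $\sum_{t\le T}|f(x_t)-h|$ of searching for a level $h$ of a noisy function. The function has norm at most $B$ in a reproducing kernel Hilbert space on a compact convex subset of $\mathbb R^d$. Senadeera, Rana, Gupta and Venkatesh bounded this regret by $O(\gamma_T\sqrt T\log^{3/2}T)$ when the level is attained, where $\gamma_T$ is the maximum information gain. We show that the information gain disappears from the leading term when $f$ passes both above and below $h$ by a fixed margin $\Delta>0$. For every analytic kernel, a new algorithm that is not told $\Delta$ has regret $O(\sqrt T)$, with no logarithmic factor. For the squared exponential kernel, with Gaussian noise of variance $\sigma^2$ and $h=0$, the minimax expected regret has exact order $\sigma\sqrt{T\log\log(B/\Delta)}$, provided $T$ and $B/\Delta$ are large and $\Delta\ge(\log T)^{d+3}/\sqrt T$. For Matérn kernels and a small fixed margin the exact order is $\sigma\sqrt{T\log T}$. Without a margin, the regret in excess of the best fixed query is $O(\sqrt{T\gamma_T\log T})$ for every Hölder kernel.

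**Keywords:** Level set estimation · Gaussian processes · Minimax regret

## 1 Introduction

Many design tasks ask for a prescribed response rather than the largest one. A component may need a given stiffness, or an alloy a given phase fraction. When each trial is costly, the trials themselves should land near the target $h$. This leads to the cumulative regret $R_T=\sum_{t\le T}|f(x_t)-h|$.

Senadeera et al. [14] study this criterion for the ambiguity acquisition function with a warped Gaussian process (GP). For an attained level, their main theorem gives $R_T=O(\gamma_T\sqrt T\log^{3/2}T)$. With their estimate of $\gamma_T$ for squared exponential covariances, this is $O(\sqrt T(\log T)^{d+5/2})$. Bounds of this kind come from the analysis of maximisation, and they leave two facts unused. First, once a point below the level and a point above it are known, the segment between them meets the level. Second, an analytic function that crosses the level by a definite margin behaves on every small interval like a polynomial of bounded degree.

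We use both facts. Our algorithm finds such a segment, repeatedly magnifies a part of it on which $f$ is close to $h$, and finishes with a backtracking search. For a fixed margin $\Delta>0$ and an analytic kernel, its regret is $O(\sqrt T)$. For the squared exponential kernel the leading term is $\sigma\sqrt{T\log\log(B/\Delta)}$. We prove that this term, including the double logarithm, cannot be improved for small margins and long horizons. We also show that analyticity matters: Matérn kernels force an extra factor $\sqrt{\log T}$, which the algorithm matches.

### 1.1 Related Work

The ambiguity rule comes from the straddle heuristic of Bryan et al. [2] and was analysed by Gotovos et al. [6]. That work, and the experimental design methods of Mason et al. [11], aim to classify all inputs as above or below the level. The regret of [14] is a different objective, and it is the only one treated here.

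For kernel maximisation, elimination methods such as that of Li and Scarlett [9] attain $\sqrt{T\gamma_T}$ up to logarithms. Ma and Scarlett [10] prove an upper bound $O(\sqrt{T\gamma_T\log T})$ for Hölder kernels and a general lower bound $\Omega(\sqrt{T\gamma_T/\log T})$. For the squared exponential kernel on a cube they sharpen the upper bound to $O(\sqrt{T\gamma_T})$, where $\gamma_T\asymp(\log T)^{d+1}/(\log\log T)^d$ by Janz et al. [7]. Our rate for a crossed level is below even their lower bound for maximisation. Cai et al. [3] exploit a known threshold under a one-sided loss. Our first stage combines this idea with the elimination scheme of [9] and the confidence bound of Vakili et al. [17].

Noisy binary search with backtracking is due to Feige et al. [4] and was developed further by Karp and Kleinberg [8]. Vakili et al. [18] combine a walk on a tree of intervals with sequential sign tests for convex optimisation. Frazier et al. [5] and Yu et al. [20] use sequential tests to locate a unique sign change, and [20] applies this along rays to estimate level sets. Our last stage belongs to this family. A rate $\sqrt{T\log T}$ on a given segment is what these methods lead one to expect, and our Matérn result confirms it. The main new points are the removal of the remaining logarithm for analytic kernels, with no assumption of monotonicity or of a unique root, and the matching dependence on the margin.

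Derivative inequalities for analytic functions of bounded growth are classical; see Roytwarf and Yomdin [13]. Theorem 1 below is a version of them suited to our setting. Allowing larger failure probabilities where failures are cheaper is an idea from Audibert and Bubeck [1].

### 1.2 Problem Definition

Let $\mathcal X\subset\mathbb R^d$ be compact and convex, with diameter $W>0$. Let $k$ be a positive semidefinite kernel with $k(x,x)=1$. The unknown function satisfies $\|f\|_k\le B$, so $|f|\le B$. A query $x_t$ returns $y_t=f(x_t)+\xi_t$, where
$$\mathbb E[e^{s\xi_t}\mid\text{past},x_t]\le e^{s^2\sigma^2/2}\qquad(s\in\mathbb R).$$
We assume $0<\sigma\le B$ and $|h|\le B$; both can be arranged by enlarging $B$. Put $g=f-h$ and define
$$R_T=\sum_{t=1}^T|g(x_t)|,\qquad \Delta=\min\Big\{\max_{\mathcal X}g,\ -\min_{\mathcal X}g\Big\}.\tag{1}$$
We call $\Delta$ the *margin*. It is at most $B$, and it is positive exactly when the level is crossed. Write $\Delta_\pm=\max\{\pm\Delta,0\}$. Then $\Delta_-=\min_x|g(x)|$, so every algorithm pays at least $T\Delta_-$.

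**Assumption 1 (Hölder kernel).** There are $L\ge1$ and $\alpha\in(0,1]$ such that $|u(x)-u(x')|\le L\|u\|_k(\|x-x'\|/W)^\alpha$ for all $u$ in the reproducing kernel Hilbert space (RKHS) and all $x,x'\in\mathcal X$.

**Assumption 2 (analytic kernel).** The kernel is the restriction of a real-analytic positive semidefinite kernel on an open neighbourhood of $\mathcal X$.

Assumption 2 implies Assumption 1 with $\alpha=1$. It holds for the squared exponential (SE) kernel $\exp(-\|x-x'\|^2/2l^2)$. Different length scales in different coordinates reduce to this case by rescaling. Matérn kernels satisfy Assumption 1.

### 1.3 Background

**Gaussian Processes.** Given $n$ observations with Gram matrix $\mathbf K$, the GP posterior mean and variance are
$$\mu(x)=\mathbf k(x)^\top(\mathbf K+\sigma^2I)^{-1}\mathbf y,\qquad s^2(x)=1-\mathbf k(x)^\top(\mathbf K+\sigma^2I)^{-1}\mathbf k(x).$$
The maximum information gain $\gamma_n$ is the maximum of $\frac12\log\det(I+\sigma^{-2}\mathbf K)$ over designs of size $n$. For the SE kernel, $\gamma_n=O(\log^{d+1}n)$ [15].

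**Level Set Estimation Algorithm.** The ambiguity rule maximises $\sqrt{\beta_t}\,s(x)-|\mu(x)-h|$. For $\beta_t=2\|f\|_k^2+300\gamma_t\log^3(t/\delta)$, Theorem 2 of [14] states that, with probability at least $1-2\delta$,
$$R_T\le T\Delta_-+\sqrt{\frac{8T\beta_T\gamma_T}{\log(1+\sigma^{-2})}}.\tag{2}$$
This is the bound that we improve, using a different sampling rule.

## 2 Problem Setup and Proposed Algorithm

Fix a horizon $T$ and $\delta\in(0,1/3]$, and set
$$K_0=\Big(\frac{LB\sqrt T}{\sigma}\Big)^{1/\alpha},\quad\lambda=\log\frac{8T^2(3K_0)^d}{\delta},\quad\Gamma_n=\frac{2(B+\sqrt{2\lambda})^2\,\gamma_n}{\log(1+\sigma^{-2})}.\tag{3}$$
The sequence $\Gamma_n$ is nondecreasing, and $\Gamma_1\ge B^2$.

Let $\mathcal N$ be a maximal $(W/K_0)$-separated subset of $\mathcal X$. Comparing volumes gives $|\mathcal N|\le(3K_0)^d$. By Assumption 1, every value of $g$ is within $\sigma/\sqrt T$ of a value on $\mathcal N$.

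### 2.1 Input Warping

Suppose that points with $g(x^-)<0<g(x^+)$ are known. Define
$$G(s)=g\big(x^-+s(x^+-x^-)\big),\qquad 0\le s\le1.$$
Sampling at $s$ means querying the corresponding point of $\mathcal X$ and recording $y-h$. An interval $[a,b]\subset[0,1]$ is a *$\rho$-bracket* if $G(a)\le0\le G(b)$ and $|G|\le\rho$ on $[a,b]$. In particular, $[0,1]$ is a $2B$-bracket.

We warp a $\rho$-bracket by stretching it to unit length and dividing the values by $\rho$. For an analytic kernel, Theorem 1 shows that the warped function is $M$-Lipschitz, where $M$ does not depend on the bracket. A grid of fixed size can therefore turn any $\rho$-bracket into a $\rho/2$-bracket. The same bound limits the depth of the final search to $O(\log M)$ in place of $O(\log T)$.

### 2.2 Level Search with Input Warping

The function $M(\cdot)$ below is the one in Theorem 1. The algorithm halts as soon as it has made $T$ queries.

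**Algorithm 1. Level search with bracket warping**

*Stage 1: find a crossing.* Set $\mathcal A_0=\mathcal N$. For $m=0,1,\dots$:

1. Make $2^m$ queries. Each maximises over $\mathcal A_m$ the posterior variance given the earlier queries of this batch. Let $\hat g_m=\mu-h$, computed from this batch alone, and let $w_m=\sqrt{\Gamma_{2^m}/2^m}$.
2. If some $x\in\mathcal A_m$ has $\hat g_m(x)\ge2w_m$, record it as $x^+$. If some $x\in\mathcal A_m$ has $\hat g_m(x)\le-2w_m$, record it as $x^-$.
3. If both points have now been recorded, in this or earlier batches, set $\theta=\min_{j\le m}w_j$ and end the stage.
4. If only $x^-$ has been recorded, let $\mathcal A_{m+1}=\{x\in\mathcal A_m:\hat g_m(x)\ge\max_{\mathcal A_m}\hat g_m-2w_m\}$. If only $x^+$ has been recorded, use this rule with $-\hat g_m$. If neither has, let $\mathcal A_{m+1}=\mathcal A_m$.

*Parameters.* In *analytic mode* let $K=\lceil8M(\theta)\rceil$. In *Hölder mode* let $K=K_0$. Set
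$$\Lambda=\log(K/\delta),\qquad\epsilon=\sigma\sqrt{\Lambda/T},\qquad\kappa=3\sigma^2/\epsilon,\qquad[a,b]=[0,1],\qquad\rho=2B.$$

*Stage 2: warp (analytic mode only).* While $\rho>K\epsilon$:

1. Divide $[a,b]$ into $K$ equal cells. Sample each interior grid point $n_\rho=\lceil128\sigma^2\rho^{-2}\log(2K/\delta_\rho)\rceil$ times, where $\delta_\rho=\delta(\epsilon/\rho)^2$.
2. Label an interior point $+$ if its average is at least $\rho/8$, and $-$ if its average is at most $-\rho/8$. Label $a$ with $-$ and $b$ with $+$.
3. Replace $b$ by the first point labelled $+$, and $a$ by the last point before it labelled $-$. Halve $\rho$.

*Stage 3: search with backtracking.* A *test* at $s\in(a,b)$ samples at $s$ until the sum $Y_n$ of its $n$ samples satisfies $|Y_n|\ge\kappa+2\epsilon n$. It then answers with the sign of $Y_n$. Tests at $a$ and $b$ answer $-$ and $+$ without sampling.

Start at the root $[a,b]$ of the infinite tree of dyadic subintervals, and repeat the following *move* from the current node $[u,v]$:

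1. Run fresh tests at $u$, at $v$ and at the midpoint.
2. If the answers at $(u,v)$ are not $(-,+)$, go to the parent.
3. Otherwise go to the left child if the midpoint answered $+$, and to the right child if it answered $-$.

### 2.3 Theoretical Guarantees

Theorem 1 bounds the slope of the warped function. Theorem 2, the main result, bounds the regret. Theorem 3 gives matching lower bounds.

**Theorem 1.** *Under Assumption 2 there is a nonincreasing function $M(\theta)\ge1$, with $M(\theta)\le C_k\log^2(e+B/\theta)$ and $C_k$ depending only on $k$ and $\mathcal X$, that has the following property. Let $x,x'\in\mathcal X$, let $|g(x)|\ge\theta>0$, and let $G(s)=g(x+s(x'-x))$. Then every interval $J\subset[0,1]$ satisfies*
$$|J|\sup_J|G'|\le M(\theta)\sup_J|G|.\tag{4}$$
*For the SE kernel one may take $M(\theta)=11\big(\log(e+2B/\theta)+8W^2/l^2\big)^2$.*

*Proof.* See Supplementary Material A.

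**Theorem 2.** *Let Assumption 1 hold, and let $\tau=\max\{n\le T:n\Delta_+^2\le16\Gamma_n\}$. With probability at least $1-\delta$, Algorithm 1 satisfies*
$$R_T\le T\Delta_-+37\sqrt{\tau\Gamma_\tau}+C\Big(\sigma\sqrt{T\bar\Lambda}+B\bar\Lambda\sqrt\lambda+B\bar M\Big),\tag{5}$$
*where $C$ is an absolute constant and:*

*(a) in analytic mode, under Assumption 2, $\bar M=M(\max\{\Delta/6,B/\sqrt T\})$ and $\bar\Lambda=\log(9\bar M/\delta)$;*

*(b) in Hölder mode, $\bar M=0$ and $\bar\Lambda=\log(K_0/\delta)$.*

*The right side of (5), with a larger absolute $C$, also bounds $\mathbb ER_T$.*

*Proof.* See Supplementary Material B.

The second term in (5) is the cost of finding a crossing. By the definition of $\tau$,
$$\sqrt{\tau\Gamma_\tau}\le\sqrt{T\Gamma_T},\qquad\text{and}\qquad\sqrt{\tau\Gamma_\tau}\le4\Gamma_\tau/\Delta\quad\text{if }\Delta>0.\tag{6}$$
For fixed $\delta$ and any margin, (5) therefore gives $R_T-T\Delta_-=O(\sqrt{T\gamma_T\log T})$. This already improves (2) by a factor $\sqrt{\gamma_T}\log T$. Section 3 shows that, for a fixed positive margin, the cost of finding a crossing is only polylogarithmic in $T$.

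For the lower bounds, take $h=0$ and independent $N(0,\sigma^2)$ noise. Let $\mathcal F(B,\Delta)$ be the set of functions with $\|f\|_k\le B$ and margin at least $\Delta$, and define
$$R_T^*(B,\Delta)=\inf_{\text{algorithms}}\ \sup_{f\in\mathcal F(B,\Delta)}\mathbb ER_T.$$
The algorithms may be randomised and may know $\Delta$.

**Theorem 3.** *(a) For the SE kernel there are $c,C_0>0$, depending only on $W/l$, such that the following holds. Let $0<\Delta\le B/C_0$ and $\delta\in(0,1/3]$. Put $\Lambda_*=\log\log(B/\Delta)+\log(1/\delta)$, and let $T\ge\sigma^2\Lambda_*/\Delta^2$. Then for every algorithm there is $f\in\mathcal F(B,\Delta)$ with*
$$\Pr\big(R_T\ge c\sigma\sqrt{T\Lambda_*}\big)>\delta.$$

*(b) For any Matérn kernel there are $c,C_0>0$, depending only on $k$ and $\mathcal X$, such that $R_T^*(B,\Delta)\ge c\sigma\sqrt{T\log T}$ for $0<\Delta\le B/C_0$ and all sufficiently large $T$.*

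*Proof.* See Supplementary Material C.

### 2.4 Tuning the Parameters

The algorithm needs $T$, $\delta$, $B$, $\sigma$ and the kernel. It does not need the margin. In (3), $\gamma_n$ may be replaced by any nondecreasing upper bound, and Theorem 2 then holds with that bound.

If $T$ is unknown, restart with horizon $2^i$ and confidence parameter $\delta/(3i^2)$ for $i=1,2,\dots$. Summing (5) over the runs gives a bound for all $T$ at once, with $\log(1/\delta)$ replaced by $\log(\log T/\delta)$ in the leading term. For expected regret, use $\delta=1/3$ in every run; the leading term then changes only by a constant factor.

## 3 Rates for Specific Kernels

We first check that $\tau$ is small. Project the features $k(x,\cdot)$ onto the span of the features of a $(W/j)$-net with at most $(3j)^d$ points. By Assumption 1, any Gram matrix of size $n$ splits into two positive semidefinite parts. One has rank at most $(3j)^d$ and trace at most $n$. The other has trace at most $nL^2j^{-2\alpha}$. Hence
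$$2\gamma_n\le(3j)^d\log(1+n/\sigma^2)+nL^2j^{-2\alpha}/\sigma^2.$$
Taking $j=\lceil n^{1/(d+2\alpha)}\rceil$ gives $\gamma_n=O(n^{d/(d+2\alpha)}\log n)$.

For fixed $\Delta>0$ and $\delta$, the inequality $\tau\Delta^2\le16\Gamma_\tau$ now forces $\tau\le(\log T)^{O(1)}$. So (5) becomes
$$R_T\le C\sigma\sqrt{T\bar\Lambda}+(\log T)^{O(1)}.\tag{7}$$
In analytic mode $\bar\Lambda\le\log(9M(\Delta/6)/\delta)$, which does not depend on $T$. In Hölder mode $\bar\Lambda=O(\log T)$.

### 3.1 Squared Exponential Kernel

**Corollary 1.** *Fix $\mathcal X$, $l$, $B$ and $\sigma$. There are $c,C,C_0>0$, depending only on $W/l$, such that for all sufficiently large $T$ and all $\Delta$ with $(\log T)^{d+3}/\sqrt T\le\Delta\le B/C_0$,*
$$c\,\sigma\sqrt{T\log\log(B/\Delta)}\le R_T^*(B,\Delta)\le C\sigma\sqrt{T\log\log(B/\Delta)}.$$

*Proof.* Take $\delta=1/3$ and $C_0\ge e^e$. Since $\Gamma_T=O(\log^{d+2}T)$, (6) bounds the second term of (5) by $O(\sqrt T/\log T)$. The last two terms are polylogarithmic in $T$. Theorem 1 gives $\bar\Lambda\le C\log\log(B/\Delta)$. This proves the upper bound. The condition on $T$ in Theorem 3(a) holds throughout the stated range, which gives the lower bound. ∎

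The dimension enters the leading term only through $W/l$. Theorem 3(a) also shows that the dependence of this term on $\delta$ in (5) is optimal.

A positive margin is needed. With $h=B$, the quantity $R_T-T\Delta_-$ is the regret of kernel maximisation. On a cube its minimax value is at least of order $\sqrt{T(\log T/\log\log T)^d}$ [10]. In that regime we do not improve on [10], whose SE upper bound is smaller than ours by a factor $\sqrt{\log T}$.

### 3.2 Warped Kernels

The covariance used in [14] is that of Paciorek and Schervish [12]. With unit signal variance it has the form $\Psi\big((x,l(x)),(x',l(x'))\big)$, where $\Psi$ is an analytic kernel and $l(x)$ is a vector of positive length scales. Suppose that $f$ has bounded norm for such a kernel and has a fixed positive margin.

If $l(\cdot)$ is analytic near $\mathcal X$, then Assumption 2 holds and (7) gives $R_T=O(\sqrt T)$. If $l(\cdot)$ is only Hölder continuous, then Assumption 1 holds and $R_T=O(\sqrt{T\log T})$. The second case includes the length scale of [14] frozen at any one round. These statements concern a fixed kernel.

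### 3.3 Matérn Kernels

**Corollary 2.** *For any Matérn kernel and fixed $\Delta\in(0,B/C_0]$, with $C_0$ as in Theorem 3(b), $R_T^*(B,\Delta)\asymp\sigma\sqrt{T\log T}$ as $T\to\infty$.*

*Proof.* Combine (7) in Hölder mode, in expectation, with Theorem 3(b). ∎

Maximisation with smoothness $\nu$ on a cube has regret at least of order $T^{(\nu+d)/(2\nu+d)}$ [10]. For a crossed level, the exponent is $1/2$ for every $\nu$ and $d$.

## 4 Conclusion

When a level is crossed by a fixed margin, the information gain affects only the initial cost of finding the crossing. The regret is then of order $\sqrt T$ for analytic kernels and $\sqrt{T\log T}$ for Matérn kernels. For the SE kernel, a small margin costs exactly a factor $\sqrt{\log\log(B/\Delta)}$ in the range of Corollary 1.

These guarantees concern the distance of the queried values from the level. The algorithm concentrates on one segment and does not map the whole level set. We have not determined the exact SE rate for margins below $(\log T)^{d+3}/\sqrt T$.

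## Supplementary Material

### A Proof of Theorem 1

For an interval $J$ with centre $c$ and half-length $r$, let
$$E_J(t)=\{c+r\cos z:|\operatorname{Im}z|\le t\}.$$
This is the filled ellipse with foci at the ends of $J$ and semi-major axis $r\cosh t$. Note that $E_J(0)=J$.

Where $G$ is holomorphic, put $\psi_J(t)=\log\max_{E_J(t)}|G|$. The maximum principle and Hadamard's three-lines theorem, applied to $G(c+r\cos z)$, show that $\psi_J$ is convex.

**Lemma 1.** *Let $t_1\ge1$ and $n\ge1$. If $G$ is holomorphic near $E_J(t_1+1)$ and $\psi_J(t_1+1)-\psi_J(t_1)\le n$, then $|J|\sup_J|G'|\le11n^2\sup_J|G|$.*

*Proof.* By convexity, $\psi_J(1/n)\le\psi_J(0)+1$. The sum of the distances to the two foci is a 2-Lipschitz function. It equals $2r$ on $J$ and $2r\cosh(1/n)$ on the boundary of $E_J(1/n)$. So each point of $J$ is at distance at least $r(\cosh(1/n)-1)\ge r/(2n^2)$ from that boundary. Cauchy's estimate gives $\sup_J|G'|\le2en^2r^{-1}\sup_J|G|$. Finally, $|J|=2r$ and $4e<11$. ∎

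**The SE kernel.** Write $f(x)=\int e^{i\omega\cdot x}F(\omega)\,dP(\omega)$, where $P=N(0,l^{-2}I)$ and $\|F\|_{L^2(P)}\le B$. By Cauchy–Schwarz, $f$ extends to an entire function with
$$|f(x+iy)|\le Be^{\|y\|^2/l^2}.$$

Choose $t_1$ with $r\cosh t_1=1$. Since $r\le1/2$, we have $t_1\ge1$. The ellipse $E_J(t_1)$ contains $0$, so $\psi_J(t_1)\ge\log\theta$.

On $E_J(t_1+1)$, imaginary parts are at most $r\cosh(t_1+1)\le e$ in absolute value. Hence $|G|\le2Be^{8W^2/l^2}$ there. Lemma 1 applies with $n=\log(e+2B/\theta)+8W^2/l^2$.

**General analytic kernels.** Extend $f$ with the same norm to the neighbourhood in Assumption 2. For a smooth kernel, directional derivatives satisfy
$$|\partial_v^jf(x)|^2\le\|f\|_k^2\,\partial_v^j\partial_v'^{\,j}k(x,x),$$
where the prime refers to the second argument [16, Corollary 4.36]. By analyticity and compactness, the right side is at most $B^2(C^{j+1}j!)^2$, uniformly over $x\in\mathcal X$ and $\|v\|\le W$.

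Summing Taylor series, we obtain $A\ge2$ and $\eta>0$, depending only on $k$ and $\mathcal X$, such that $G$ extends holomorphically to the $10\eta$-neighbourhood of $[0,1]$ with $|G|\le AB$. We may take $1/\eta$ to be an integer.

Divide $[0,1]$ into closed cells $I$ of length $\eta$, and put $u_I=\log(AB)-\psi_I(0)\ge0$. The ellipse $E_I(2)$ contains each adjacent cell $I'$, and $E_I(3)$ lies in the neighbourhood. Convexity gives
$$\psi_{I'}(0)\le\psi_I(2)\le\tfrac13\psi_I(0)+\tfrac23\log(AB).$$
That is, $u_I\le3u_{I'}$. The cell containing $0$ has $u_I\le\log(AB/\theta)$. Hence every cell has
$$u_I\le n:=3^{1/\eta}\log(e+AB/\theta).$$

If $|J|\le\eta$, choose $t_1\ge1$ with $r\cosh t_1=\eta$. Then $E_J(t_1)$ contains a whole cell, and $E_J(t_1+1)$ lies within distance $e\eta$ of $c$. So $\psi_J(t_1+1)-\psi_J(t_1)\le n$, and Lemma 1 applies.

If $|J|>\eta$, apply this result to the subintervals of $J$ of length $\eta$. In both cases (4) holds with $M(\theta)=11n^2/\eta$. ∎

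### B Proof of Theorem 2

Set $\xi_t=0$ for $t>T$, so that the concentration bounds also cover steps interrupted by the horizon.

Call Stage 1 *accurate* if $|\hat g_m-g|\le w_m$ on $\mathcal A_m$ for every completed batch $m$. Let $\mathcal E$ be the event that Stage 1 is accurate and $|\xi_t|\le\sigma\sqrt{2\lambda}$ for all $t\le T$.

**Lemma 2.** *$\Pr(\mathcal E^c)\le\delta/(2T)$.*

*Proof.* Condition on the history before a batch of size $n$. The design $x_1,\dots,x_n$ of the batch is then fixed. For $x\in\mathcal A_m$, let $\mathbf a=(\mathbf K+\sigma^2I)^{-1}\mathbf k(x)$. Expanding the square gives
$$s^2(x)=\Big\|k(x,\cdot)-\sum_ia_ik(x_i,\cdot)\Big\|_k^2+\sigma^2\|\mathbf a\|^2.$$
Therefore $|\mu(x)-f(x)|\le Bs(x)+|\mathbf a^\top\boldsymbol\xi|$, and $\mathbf a^\top\boldsymbol\xi$ is $s(x)$-sub-Gaussian. With probability at least $1-2e^{-\lambda}$, the error is at most $(B+\sqrt{2\lambda})s(x)$.

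Let $s_{i-1}^2$ be the posterior variance before the $i$th query of the batch. Variances decrease, and each query maximises the variance, so
$$n\,s^2(x)\le\sum_is_{i-1}^2(x_i)\le\frac{\sum_i\log\big(1+\sigma^{-2}s_{i-1}^2(x_i)\big)}{\log(1+\sigma^{-2})}\le\frac{2\gamma_n}{\log(1+\sigma^{-2})}.$$
The second inequality uses concavity of the logarithm. The third holds because the sum of logarithms equals $\log\det(I+\sigma^{-2}\mathbf K)$.

The error is thus at most $w_m$. A union bound over batches and points gives failure probability at most $2T|\mathcal N|e^{-\lambda}\le\delta/(4T)$. The bound on the noise fails with probability at most $2Te^{-\lambda}\le\delta/(4T)$. ∎

**Lemma 3.** *Suppose that Stage 1 is accurate. The sum of $|g(x_t)|-\Delta_-$ over its queries is at most $37\sqrt{\tau\Gamma_\tau}$. If the stage ends, then $g(x^-)\le-\theta$, $g(x^+)\ge\theta$ and $\theta\ge\max\{\Delta/6,B/\sqrt T\}$.*

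*Proof.* Every completed batch has $w_m\ge B/\sqrt T\ge\sigma/\sqrt T$.

Suppose that batch $m$ is completed and does not end the stage. By symmetry, assume that $x^+$ has not been recorded. Then $g<3w_m$ on $\mathcal A_m$.

Let $x^\circ$ maximise $g$ over $\mathcal N$. So far, a point has been removed only when its estimate was more than twice the width below the largest estimate. By accuracy, $x^\circ$ has not been removed. Hence
$$\Delta\le\max_{\mathcal X}g\le g(x^\circ)+w_m\le4w_m.\tag{8}$$
In particular, $2^m\le\tau$.

If $x^-$ has not been recorded either, then $|g|<3w_m$ on $\mathcal A_{m+1}$. Otherwise each $x\in\mathcal A_{m+1}$ satisfies
$$3w_m>g(x)\ge g(x^\circ)-4w_m\ge\Delta-5w_m.$$
In both cases $|g|\le\Delta_-+5w_m$ on $\mathcal A_{m+1}$.

Batch $m+1$ therefore contributes at most $2^{m+1}\cdot5w_m\le10\sqrt{2^m\Gamma_\tau}$ to the sum. Batch $0$ contributes at most $2B\le2\sqrt{\Gamma_1}$. Summing the geometric series over $2^m\le\tau$ gives the first claim.

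Accuracy gives $g(x^-)\le-\theta$ and $g(x^+)\ge\theta$. Finally, $w_0\ge B\ge\Delta$, and (8) gives $w_{m+1}\ge w_m/\sqrt2\ge\Delta/6$ whenever batch $m+1$ is run. ∎

Now condition on the history at the end of an accurate Stage 1. The parameters $K$, $\Lambda$, $\epsilon$ and $\kappa$ are then fixed, and Lemma 3 gives $1\le\Lambda\le\bar\Lambda$. In analytic mode, $8\le K\le9\bar M$ and (4) holds with $M=M(\theta)\le K/8$. We will use the identities
$$T\epsilon=\sigma^2\Lambda/\epsilon=\sigma\sqrt{T\Lambda}.$$

Call a step of Stage 2 *accurate* if all its averages are within $\rho/8$ of the true values. By the choice of $n_\rho$, a step is inaccurate with probability at most $\delta_\rho$.

**Lemma 4.** *An accurate step turns a $\rho$-bracket into a $\rho/2$-bracket. The steps before the first inaccurate one have total regret at most $C(\sigma\sqrt{T\Lambda}+BK)$. Moreover, summing over the values of $\rho$ used in Stage 2,*
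$$\sum\delta_\rho\le\delta/48,\qquad\sum T\rho\,\delta_\rho\le\sigma\sqrt{T\Lambda}.\tag{9}$$

*Proof.* By (4), $G$ varies by at most $\rho/8$ on each cell. Points labelled $+$ have $G\ge0$, and points labelled $-$ have $G\le0$. Unlabelled grid points have $|G|\le\rho/4$.

The new interval has endpoints of the correct signs, and all its interior grid points are unlabelled. If it has such a point, each of its cells touches one, so $|G|\le3\rho/8$ on it. Otherwise it is a single cell containing a zero, so $|G|\le\rho/8$ on it.

The values of $\rho$ used have the form $2^i\rho'\le2B$, with $i\ge0$ and $K\epsilon<\rho'\le2K\epsilon$. Thus
$$\log(2K/\delta_\rho)\le\log(8K^3/\delta)+2i\log2\le4\Lambda+2i.$$
A step that starts from a $\rho$-bracket costs at most $Kn_\rho\rho$. The total is at most
$$4BK+\frac{128\sigma^2}{\epsilon}\sum_{i\ge0}2^{-i}(4\Lambda+2i)\le C\big(BK+\sigma\sqrt{T\Lambda}\big).$$
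Finally, $\sum\delta_\rho\le4\delta/(3K^2)\le\delta/48$ and $\sum T\rho\delta_\rho\le2T\epsilon/K$. ∎

Suppose that Stage 3 starts with no inaccurate step before it, and condition on the history at that time. Let $Q$ be the number of completed moves.

**Lemma 5.** *$\Pr(Q\ge q)\le e^{-q/3}$ for every integer $q\ge6\Lambda$.*

*Proof.* Call a point $s$ *positive* if $G(s)>\epsilon$ or $s=b$. Call it *negative* if $G(s)<-\epsilon$ or $s=a$. No point is both, because $G(a)\le0\le G(b)$. Call a node *proper* if its left endpoint is negative and its right endpoint is positive.

*Proper nodes are shallow.* A proper node $[u,v]$ at depth $j\ge1$ has $G(v)-G(u)>\epsilon$.

- In analytic mode, $|G|\le K\epsilon$ on $[a,b]$. So (4) gives $G(v)-G(u)\le2^{-j}MK\epsilon$, and $2^j<K^2$.
- In Hölder mode, $G(v)-G(u)\le LB2^{-j\alpha}$ and $\epsilon\ge\sigma/\sqrt T$. So $2^j<K$.

In both cases $j\le3\Lambda$.

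*Errors are rare.* Call an answer *false* if it is $+$ at a point that is not positive, or $-$ at a point that is not negative. A false $+$ requires the sum of the first $n$ noise terms of the test to reach $\kappa+\epsilon n$ for some $n$. Apply Ville's inequality to the supermartingale
$$\exp\Big(2\epsilon\sigma^{-2}\sum_{i\le n}\xi_i-2\epsilon^2\sigma^{-2}n\Big).$$
It bounds the probability of this event by $e^{-2\epsilon\kappa/\sigma^2}=e^{-6}$. The same bound holds for a false $-$.

Call a completed move *faulty* if it contains a false answer. Given the past, a move is faulty with probability at most $6e^{-6}<1/64$.

*A potential.* Consider the path from the root to the current node, with the root excluded. Let $\Phi$ be the number of proper nodes on this path minus the number of improper ones. Initially $\Phi=0$, and always $\Phi\le3\Lambda$.

A move that is not faulty goes from a proper node to a proper child, or from an improper node to its parent. Either way it increases $\Phi$ by one. A faulty move decreases $\Phi$ by at most one.

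Let $F_q$ count the faulty moves among the first $q$. If $Q\ge q\ge6\Lambda$, then $q-2F_q\le3\Lambda$, so $F_q\ge q/4$. Since $\mathbb E\,16^{F_q}\le(79/64)^q$, Markov's inequality gives
$$\Pr(Q\ge q)\le(79/128)^q\le e^{-q/3}.\qquad∎$$

**Regret of Stage 3.** Consider a test at $s$ that draws $n\ge1$ samples, whether or not it finishes. It had not stopped after $n-1$ samples. So on $\mathcal E$,
$$|Y_n|\le\kappa+2\epsilon n+2B+\sigma\sqrt{2\lambda}\le\kappa+2\epsilon n+3B\sqrt\lambda.$$
Its regret is
$$n|G(s)|=\operatorname{sgn}(G(s))\Big(Y_n-\sum_{i\le n}\xi_i\Big).$$
There are at most $3(Q+1)$ tests. The regret of Stage 3 on $\mathcal E$ is therefore at most
$$3(Q+1)(\kappa+3B\sqrt\lambda)+2\epsilon T+|Z|,\qquad Z=\sum_{t\in\text{Stage 3}}\operatorname{sgn}(g(x_t))\,\xi_t.\tag{10}$$
The coefficients in $Z$ are predictable and bounded by one, so $Z$ is $\sigma\sqrt T$-sub-Gaussian.

**The high-probability bound.** We exclude four events:

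- $\mathcal E^c$, of probability at most $\delta/2$;
- an inaccurate step in Stage 2, of probability at most $\delta/48$;
- $Q\ge6\Lambda$, of probability at most $e^{-2\Lambda}\le\delta/3$;
- $|Z|\ge3\sigma\sqrt{T\Lambda}$, of probability at most $2e^{-9\Lambda/2}\le\delta/20$.

These probabilities sum to less than $\delta$. Outside these events, $\kappa\Lambda=3\sigma\sqrt{T\Lambda}$ shows that (10) is at most $C(\sigma\sqrt{T\Lambda}+B\Lambda\sqrt\lambda)$. Adding the bounds of Lemmas 3 and 4 proves (5).

**The expectation.** The event $\mathcal E^c$ contributes at most $2BT\cdot\delta/(2T)\le B$.

If the first inaccurate step has parameter $\rho$, then all queries from that step onwards lie in a $\rho$-bracket and cost at most $T\rho$ in total. By (9), the expected contribution of such failures is at most $\sigma\sqrt{T\Lambda}$.

If no step is inaccurate, Lemma 5 gives $\mathbb EQ\le6\Lambda+1$, and $\mathbb E|Z|\le\sigma\sqrt T$. Taking the expectation of (10) and adding the bounds of Lemmas 3 and 4 completes the proof. ∎

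### C Proof of Theorem 3

Write $P_i$ for the law of the interaction when $f=g_i$.

**Lemma 6.** *Let $N\ge16$, $\epsilon>0$, $c_0\in(0,1]$ and $\delta\in(0,1/3]$. Suppose that functions $g_0,\dots,g_N$ satisfy:*

*(i) the sets $\{x:|g_i(x)|<c_0\epsilon\}$, $1\le i\le N$, are disjoint;*

*(ii) $(g_i-g_j)^2\le4(\epsilon^2+\epsilon|g_i|)$ on $\mathcal X$, for $1\le i\le N$ and $0\le j\le N$.*

*If $12T\epsilon^2\le\sigma^2\log\max\{N,1/\delta\}$, then for every algorithm there is $i\ge1$ with $P_i(R_T\ge c_0\epsilon T/2)>\delta$.*

*Proof.* Let $A_i$ be the event $\sum_t|g_i(x_t)|<c_0\epsilon T/2$. On $A_i$, more than half of the queries lie in the $i$th set of (i). So these events are disjoint.

Put $V=\sum_t(g_i-g_j)^2(x_t)$. By (ii), $V\le6T\epsilon^2$ on $A_i$. The Gaussian likelihood ratio $\mathcal L=dP_i/dP_j$ satisfies $\mathbb E_j[\mathcal L^2e^{-V/\sigma^2}]=1$, as one sees by conditioning on one round at a time. Cauchy–Schwarz gives
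$$P_i(A_i)^2\le P_j(A_i)\,\mathbb E_j[\mathcal L^2\mathbf 1_{A_i}]\le P_j(A_i)\,e^{6T\epsilon^2/\sigma^2}.\tag{11}$$

If $1/\delta\le N$, choose $i$ with $P_0(A_i)\le1/N$. Then (11) gives $P_i(A_i)\le N^{-1/4}\le1/2$, which suffices.

Otherwise $\delta<1/16$. If $P_1(A_1)\le1/2$, we are done. If not, (11) gives $P_2(A_2^c)\ge P_2(A_1)\ge\sqrt\delta/4>\delta$. ∎

Choose coordinates so that $\pm ae_1\in\mathcal X$, where $a=W/2$. Then $0\in\mathcal X$, and $\|x\|\le W$ on $\mathcal X$.

**Part (a).** Rescale so that $l=1$. Put $\omega(x)=e^{-\|x\|^2/2}$ and $\omega_0=e^{-W^2/2}$, so that $\omega_0\le\omega\le1$ on $\mathcal X$. Expanding $k(x,x')=\omega(x)\omega(x')e^{x\cdot x'}$ in monomials shows that
$$\Big\|\omega(x)\sum_jp_jx_1^j\Big\|_k^2\le\sum_jp_j^2\,j!.\tag{12}$$

*Polynomial steps.* For an integer $N\ge16$, set
$$w=\frac1{2N},\qquad q=4N^2=w^{-2},\qquad p=2q+1,\qquad m=4p+1.$$
Define
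$$S(v)=\frac1I\int_0^v(1-t^2/4)^q\,dt,\qquad I=\int_0^2(1-t^2/4)^q\,dt.$$
The polynomial $S$ is odd and has degree $p$. It is increasing on $\mathbb R$ because $q$ is even, and $|S|\le1$ on $[-2,2]$.

The integrand is at least $3/4$ on $[0,w]$ and at most $e^{-qt^2/4}$ on $[0,2]$. Hence $3w/4\le I\le\sqrt\pi\,w$ and $S(w)\ge0.4$. Chebyshev's bound on the growth of a polynomial outside an interval gives $|S(v)|\le|v|^p$ for $|v|\ge2$.

Let $u_1,\dots,u_N$ be the centres of the $N$ equal cells of $[-1/2,1/2]$. Put $s_i(u)=S(u-u_i)$ for $i\ge1$, and $s_0=0$. For $i\ge1$ these polynomials have three properties.

1. *$s_i(u)^2\le\max\{1,|u|^m\}$.* If $|u|\le3/2$, then $|u-u_i|\le2$. If $|u|\ge3/2$, then $|u-u_i|\le u^2$.
2. *$|u^m+s_i(u)|\ge|u|^m$ for $|u|\ge1/2$.* Both terms have the sign of $u$.
3. *$|u^m+s_i(u)|\ge1/3$ for $|u-u_i|\ge w$.* If $u\ge u_i+w$, then $s_i(u)\ge0.4$ and $u^m\ge-2^{-m}$. The other side is symmetric.

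*The hard functions.* Let $0<\epsilon\le\Delta$. Choose $r\in(0,a]$ with $\epsilon\omega_0(a/r)^m=\Delta$, and define
$$g_i(x)=\epsilon\,\omega(x)\big(u^m+s_i(u)\big),\qquad u=x_1/r.$$
Property 3 gives condition (i) with $c_0=\omega_0/3$. Properties 1 and 2 give
$$(g_i-g_j)^2\le4\epsilon^2\omega^2\max\{1,|u|^m\}\le4(\epsilon^2+\epsilon|g_i|),$$
which is condition (ii). Property 2 at $x=\pm ae_1$ shows that each $g_i$ with $i\ge1$ has margin at least $\Delta$.

*Their norms.* For complex $z$ with $|z|=1$, we have $|z-u_i|\le3/2$. Therefore
$$|s_i(z)|\le\frac32\cdot\frac{2^q}{I}\le4N2^q,\qquad\text{and so}\qquad|z^m+s_i(z)|\le2^m.$$
By Parseval's identity, the coefficients of $u^m+s_i(u)$ have Euclidean norm at most $2^m$. For $0\le j\le m$,
$$\epsilon r^{-j}=\epsilon(a/r)^ja^{-j}\le\frac{\Delta}{\omega_0}\max\{1,a^{-m}\}.$$
Since $m=32N^2+5$, (12) gives
$$\|g_i\|_k\le\frac{\Delta}{\omega_0}\,2^m\sqrt{m!}\,\max\{1,a^{-m}\}\le\Delta e^{C_1N^3},$$
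where $C_1\ge1$ depends only on $W$.

*Choice of parameters.* Take $N=\lfloor(C_1^{-1}\log(B/\Delta))^{1/3}\rfloor$. If $C_0$ is large enough, then $N\ge16$ and $\log N\ge\frac14\log\log(B/\Delta)$. It follows that $\log\max\{N,1/\delta\}\ge\Lambda_*/5$.

Take $\epsilon=\sigma\sqrt{\Lambda_*/(60T)}$, which is at most $\Delta$ by the assumption on $T$. Then $g_1,\dots,g_N\in\mathcal F(B,\Delta)$, and Lemma 6 proves part (a).

**Part (b).** The RKHS of the Matérn kernel with smoothness $\nu$ is the Sobolev space of order $\nu+d/2$ restricted to $\mathcal X$, with an equivalent norm [19, Chapter 10]. Let $n=\lceil\nu+d/2\rceil$.

Fix two smooth, bounded, odd, nondecreasing functions. The first, $\chi$, vanishes on $[-a/2,a/2]$ and has $\chi(a)=1$. The second, $S$, equals $1$ on $[1,\infty)$.

Let $u_1,\dots,u_N$ be the centres of the $N$ equal cells of $[-a/2,a/2]$, and let $w=a/(2N)$. Define
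$$g_0(x)=\Delta\chi(x_1),\qquad g_i(x)=g_0(x)+\epsilon\,S\big((x_1-u_i)/w\big).$$
Each $g_i$ with $i\ge1$ has margin at least $\Delta$, and $|g_i|\ge\epsilon$ whenever $|x_1-u_i|\ge w$. Also $|g_i-g_j|\le2\epsilon$. So conditions (i) and (ii) hold with $c_0=1$.

Multiply $g_i$ by a fixed smooth cutoff that equals one on $\mathcal X$, and bound the derivatives up to order $n$. This gives $\|g_i\|_k\le C_2(\Delta+\epsilon N^n)$, where $C_2$ depends only on $k$ and $\mathcal X$. Take
$$C_0=2C_2,\qquad N=\lceil T^{1/(4n)}\rceil,\qquad\epsilon=\sigma\sqrt{\frac{\log N}{12T}}.$$
Then $\epsilon N^n\to0$, so for large $T$ we have $N\ge16$ and $\|g_i\|_k\le B$. Lemma 6 with $\delta=1/3$ gives
$$R_T^*(B,\Delta)\ge\epsilon T/6\ge c\sigma\sqrt{T\log T}.\qquad∎$$
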